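\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\alg}{\textsc{TwoCut}}

\title{The Token Complexity of Budgeted Verification\\ with Interruptible Accept/Reject Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning verifier spends a random number of tokens before it accepts or rejects an answer, and a call that runs long can be cut off. We study budgeted multi-attribute verification with independent calls that can be paused, resumed or abandoned, where an unfinished call reveals only that it is still running. Length and verdict may have any joint law, and calls need not halt. For every instance with no acceptance probability exactly at its threshold, and every $\delta\le1/10$, we give an explicit formula for the least budget with which a $\delta$-reliable policy tuned to the instance certifies $\ell$ good answers with probability $1/2$. The formula is tight up to universal constants, for any number of answers and verifiers. We also determine the price of not knowing the law of a call. If a tuned test of one threshold $\xi$ needs $H$ tokens, our algorithm \alg{} uses
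\[
O\Bigl(H+H\log(eH)\min\Bigl\{1,\frac{\log(eH/\xi)}{\log(1/\delta)}\Bigr\}\Bigr)
\]
tokens in expectation without knowing the law. For all $\xi\le1/2$, this overhead is optimal in the worst case over laws. The restart bounds of Luby, Sinclair and Zuckerman correspond to the limit $\xi\downarrow0$.
\end{abstract}

\section{Introduction}

Test-time scaling improves the answers of a large language model by spending more computation at inference, often on verifiers that judge candidate answers \citep{cobbe,snell,lifshitz}. Xue et al.\ \citep{xue} recently asked how many candidates can be certified under one budget when each must meet a threshold on several noisy verifiers. Their calls have known, fixed costs. For Gaussian scores they find the optimal coverage as the error probability $\delta$ tends to zero. They leave unknown costs and sharper finite-budget guarantees as open directions.

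Both directions arise in their own language-model experiment, where a call returns an accept/reject verdict and a token count. The count is not known when the call starts, and it may depend on the verdict. Replacing the fixed cost by the mean length does not resolve the matter, because tokens are bought one at a time. The learner can abandon a slow call, but it then loses a verdict, and the lost verdicts may differ systematically from the observed ones.

The allocation problem therefore has a third decision besides the candidate and the verifier: how long each call should run. We ask: \emph{how many tokens does reliable certification take when calls can be interrupted, and how many more are needed when their law is unknown?} If one accepting run were a proof, the answer would be the classical theory of restarts \citep{lsz}. A noisy verifier also accepts wrong answers, so the learner must instead prove that a probability exceeds a threshold, using observations that it has itself censored.

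We answer the question for independent calls with binary verdicts, treated as black boxes, at every $\delta\le1/10$. Our contributions are as follows.
\begin{itemize}
\item We define an explicit complexity $H_\delta(P,\xi)$ for certifying that a call with law $P$ accepts with probability at least $\xi$. It involves two cutoffs. Acceptances before the first are estimated with calls of many different lengths. Acceptances between the two are counted as events that a bad answer would rarely produce. No moment assumption is needed.

\item We determine the whole coverage frontier (Theorem~\ref{thm:frontier}). Suppose no acceptance probability equals its threshold. The least budget with which a reliable policy, tuned to the instance, certifies $\ell$ answers with probability $1/2$ is within universal constants of the sum of the $\ell$ smallest answer complexities. No logarithm is lost in the number of answers, the number of verifiers or the lengths. The converse covers every way of pausing and resuming calls.

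\item We determine the price of not knowing the law (Theorems~\ref{thm:universal} and~\ref{thm:price}). For one answer and one verifier, \alg{} has the optimal worst-case overhead for every $\xi\le1/2$. At a fixed threshold and complexity $H$, the overhead has order $\log H$ while $\log(1/\delta)\le\log H$. It then falls as $\log^2H/\log(1/\delta)$, and is constant once $\log(1/\delta)\ge\log^2H$.

\item We show that simpler descriptions fail (Proposition~\ref{prop:examples}). A common cap on all calls can lose a factor $1/\Delta$ at gap $\Delta$. The first-order cost as $\delta\downarrow0$ can underestimate the budget at $\delta=1/10$ by an unbounded factor.
\end{itemize}
Running \alg{} on all answers also gives a finite-budget coverage guarantee that uses no knowledge of the instance (Corollary~\ref{cor:coverage}). We do not claim that its search across answers is optimal.

\section{Related Work}

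\paragraph{Verification and Cost-Aware Pure Exploration.}
We take the multi-attribute coverage problem from Xue et al.\ \citep{xue}, who build on good-arm identification \citep{kano}. The description of the frontier as a sum over the cheapest arms is theirs. They obtain the exact asymptotic constant for Gaussian scores, whereas we obtain bounds up to constants at finite confidence for binary verdicts. Random costs appear in cost-aware best-arm identification \citep{kanarios}. Li and Cheung \citep{li} allow bounded random costs that are correlated with rewards. Wang \citep{wang} studies the token cost of certifying a stochastic oracle by a sequential likelihood-ratio test. These works use completed observations. Bandits with interrupted or censored pulls have been studied for regret minimization \citep{cayci,bengs}.

\paragraph{Restarts and Capped Runs.}
The closest predecessor of our results is the theorem of Luby, Sinclair and Zuckerman \citep{lsz}. To obtain one successful run of a Las Vegas algorithm, a fixed cutoff is optimal when the running-time law is known. A logarithmic overhead is necessary and sufficient when it is not. See \citep{scaman,ashur} for later developments. Our lower bound on the overhead adapts their idea of hiding the useful cutoff among many scales. Algorithm configuration also uses capped runs for statistical decisions \citep{kleinberg,weisz,graham}. In particular, Graham et al.\ \citep{graham} compare bounded utilities using one growing cap per algorithm, and give separate lower bounds on the number of runs and on the cap. We bound the total running time for each law.

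\paragraph{Monte Carlo Estimation.}
Instance-optimal estimation of a bounded mean from unit-cost samples goes back to Dagum et al.\ \citep{dagum}; see also \citep{narayanan}. Our first stage uses a multilevel estimator \citep{giles,rhee}. The cost--variance product in its analysis, and the square-root allocations that optimize such products, are due to Rhee and Glynn \citep{rhee} and Kahal\'e \citep{kahale}. They optimize within a class of unbiased estimators. We need a converse against all tests, and the variance term alone does not give the right answer. We also use knockout tournaments \citep{feige,evendar} and the intersection--union principle \citep{berger}.

\section{Preliminaries}

There are $Q$ arms, which represent candidate answers, and $M$ attributes, which represent verifiers. Attribute $m$ has a known threshold $\xi_m\in(0,1)$ and a known price $c_m>0$ per token. A \emph{call} on the pair $(q,m)$ has a length $T\in\{1,2,\ldots,\infty\}$ and a verdict $Y\in\{0,1\}$, with $Y=0$ if $T=\infty$. The law $P_{q,m}$ of $(T,Y)$ is arbitrary, and all calls are independent. An \emph{instance} is the array of these laws. Write $\mu(P)=P(Y=1)$.

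\paragraph{Token-level interaction.}
At each step the learner buys one token of a new or unfinished call. It learns whether the call halts at that token and, if so, its verdict. A call \emph{capped at $t$} is run until it halts or has received $t$ tokens. The resulting observation $O_t$ equals $(T,Y)$ if $T\le t$, and equals ``running'' otherwise. We denote its law by $P^t$. A policy with budget $B$ may be randomized, never spends more than $B$, and returns a set $\widehat{\mathcal S}\subseteq[Q]$.

\paragraph{Good arms and reliable coverage.}
The good arms form the set $\cG=\{q:\mu(P_{q,m})\ge\xi_m\text{ for all }m\}$. A policy is \emph{$\delta$-reliable} if $\PP(\widehat{\mathcal S}\not\subseteq\cG)\le\delta$ on every instance. Throughout,
\[
0<\delta\le1/10,\qquad L=\log(1/\delta).
\]
For a given instance and $1\le\ell\le|\cG|$, let $B^*_\ell(\delta)$ be the infimum of the budgets at which some $\delta$-reliable policy satisfies
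\[
\PP\bigl(\widehat{\mathcal S}\subseteq\cG,\ |\widehat{\mathcal S}|\ge\ell\bigr)\ge1/2
\]
on that instance. This policy may be tuned to the instance, but it must remain reliable on all others. A \emph{test} is a procedure for one pair that runs without a budget and may certify at any time. It is $\delta$-reliable if it certifies with probability at most $\delta$ whenever $\mu(P)<\xi$.

\paragraph{Truncated verdicts and profiles.}
Fix one law $P$ and threshold $\xi$. For integers $k\ge1$ and $t\ge0$, put
\[
S_k=P(T\ge k),\quad D_t=\E[T\wedge t]=\sum_{k\le t}S_k,\quad
Y_t=Y\one\{T\le t\},\quad f_t=\E Y_t,\quad \Delta_t=f_t-\xi .
\]
A \emph{profile} of length $s$ is a sequence $N_1\ge\dots\ge N_s>0$. It describes a design in which $N_k$ calls have a cap of at least $k$, at an expected cost of $\sum_kN_kS_k$ tokens. Let $\omega_k(N)=1/N_k-1/N_{k-1}\ge0$, with $1/N_0=0$. Summation by parts gives, with $a_{s+1}=0$,
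\begin{equation}\label{eq:abel}
\sum_{k\le s}\omega_k(N)a_k=\sum_{k\le s}\frac{a_k-a_{k+1}}{N_k}.
\end{equation}
Hence, for nonnegative nonincreasing $a$, this quantity does not increase when $N$ increases. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal unless stated otherwise.

\section{Algorithm}

\alg{} tests one pair in rounds of doubling size. A round has a rate $b$, which is roughly the number of tokens it pays for one unit of log-likelihood evidence. Its first stage finds a cutoff $\hat s$ and a lower confidence bound $z$ on $f_{\hat s}$. If $z<\xi$, a bad pair can accept after time $\hat s$ with probability at most $\xi-z$. The second stage looks for more late acceptances than this allows. For $B\ge1$ and $x>0$, define
\[
\Lambda(B)=\min\{L,\log(eB/\xi)\}\ge1,\qquad
\cT(x)=\{0\}\cup\{2^i:i=0,1,\ldots,\ 2^i\le x\}.
\]
Algorithm~\ref{alg:twocut} uses three subroutines, each of which always makes fresh calls.

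\begin{algorithm}[t]
\caption{\alg{} at level $\delta$ and threshold $\xi$}\label{alg:twocut}
\begin{algorithmic}[1]
\For{$j=1,2,\ldots$}
\State Run \textsc{Round}$(2^j/L,\ 2^{-j}\delta)$ and stop if it certifies
\EndFor
\Procedure{Round}{$b,\alpha$}
\State Choose $\hat s\in\cT(b)$ by a tournament on the scores $\hat f-3\hat w$ of \textsc{Trial}$(s,b)$
\State Run $\nu_1$ copies of \textsc{Trial}$(\hat s,b)$, where $\nu_1$ is the least odd integer $\ge25\log(2/\alpha)$
\State Let $z$ be the median of their values $\hat f-\hat w$; if $z\ge\xi$, \textbf{certify} and stop
\State $\hat d\gets\xi-z$, \quad $\Lambda\gets\Lambda(bL)$
\State Choose $\hat t\in\cT(b\Lambda)$ by a tournament on the pass indicators of \textsc{Block}$(\hat s,t,\hat d)$
\State Run $\nu_2$ copies of \textsc{Block}$(\hat s,\hat t,\hat d)$, where $\nu_2$ is the least odd integer $\ge25+2\log(2/\alpha)/\Lambda$
\State If a majority pass, \textbf{certify}
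\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Estimating early acceptances.}
\textsc{Trial}$(s,b)$ returns an estimate $\hat f$ of $f_s$ and a width $\hat w$. For $s=0$ it returns $(0,0)$. For $1\le s\le b$ it proceeds as follows, with $K=500$.

\emph{(i) Sample size.} Make calls capped at $s$ until their total cost is at least $b$ tokens. Let $n$ be their number.

\emph{(ii) Pilot.} Make $n$ more calls capped at $s$. For $k\le s$, let $\hat p_{k,y}$ be the fraction with $T\ge k$ and $Y_s=y$. Put $\hat S_k=\hat p_{k,0}+\hat p_{k,1}$ and $\hat U_k=\min_y\hat p_{k,y}$, and choose $v_k\in\arg\max_y\hat p_{k,y}$.

\emph{(iii) Design.} Choose an integer profile with $N_s\ge n$ that minimizes $\hat V=\sum_k\omega_k(N)\hat U_k$ subject to
\begin{equation}\label{eq:design}
\sum_{k\le s}(N_k-n)(\hat S_k+1/n)\le2b .
\end{equation}

\emph{(iv) Estimate.} Make $N_1$ more calls, the $i$th capped at $\max\{k:N_k\ge i\}$. For a call and $0\le k\le s$, let $Z_k=Y_s$ if $T\le k$ or $k=s$, and let $Z_k=v_{k+1}$ otherwise. Thus $Z_k$ is a guess at $Y_s$ after $k$ tokens. Return
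\[
\hat f=v_1+\sum_{k\le s}\frac1{N_k}\sum_{i\le N_k}\bigl(Z^{(i)}_k-Z^{(i)}_{k-1}\bigr),
\qquad \hat w=K\sqrt{\hat V+n^{-2}} .
\]
A trial that is about to exceed $5K^2b$ tokens stops and returns $(0,1)$.

\paragraph{Counting late acceptances.}
\textsc{Block}$(s,t,\hat d)$ makes calls capped at $t$, one after another, until it has used $\lfloor b\Lambda\rfloor$ tokens. An acceptance is \emph{late} if $T>s$. Let $n_x$ be the index of the call that gives the $x$th late acceptance. The block passes if some observed $n_x$ satisfies
\begin{equation}\label{eq:block}
\bigl(2e\,n_x\hat d/x\bigr)^x\le e^{-\Lambda}/4 .
\end{equation}
A block with $t=0$ fails without making calls.

\paragraph{Choosing a cutoff.}
A \emph{tournament} selects one of several sources of i.i.d.\ real scores. Put $\gamma_r=1/(40r^2)$, $\theta_1=0.9$ and $\theta_{r+1}=\theta_r-2\gamma_r$. In phase $r$, pair the surviving sources, giving a bye if their number is odd. Draw $k_r=\lceil(r+4)/\gamma_r^2\rceil$ scores from each paired source. From each pair, keep the source whose $\lceil(\theta_r-\gamma_r)k_r\rceil$th largest score is higher, breaking ties arbitrarily. Stop when one source remains.

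\paragraph{Sharing the budget.}
For the full problem, each arm runs \alg{} at level $\delta/Q$ on its attributes in order. The arm is certified when all $M$ tests have certified. The next token goes to the uncertified arm whose total spending, including that token, would be smallest. The policy returns the certified arms when that token is unaffordable or no uncertified arm remains. We call this policy \alg-\textsc{GAI}.

\section{Theoretical Guarantees}

We first state reliability, then the coverage frontier, and then the price of not knowing the laws. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Reliability and budget feasibility]\label{prop:safe}
\alg{} is a $\delta$-reliable test. For every $B>0$, \alg-\textsc{GAI} is $\delta$-reliable and spends at most $B$.
\end{proposition}

To define the complexity of a pair, let
\[
U_{k,s}=\min_{y\in\{0,1\}}P(T\ge k,\ Y_s=y).
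\]
This is the error probability of the best guess at $Y_s$ after $k-1$ tokens. It is nonincreasing in $k$ and vanishes for $k>s$. Put $A_0=0$ and
\[
A_s=\inf_N\Bigl(\sum_{k\le s}N_kS_k\Bigr)\Bigl(\sum_{k\le s}\omega_k(N)U_{k,s}\Bigr),
\qquad
w_s(b)=\sqrt{\frac{A_s}{b}}+\frac{D_s}{b},
\]
where $N$ ranges over profiles of length $s$. The infimum can be computed from the lower convex hull of the points $(D_{k-1},U_{k,s})$, $1\le k\le s+1$ \citep[Theorem~3.1]{kahale}, although our proofs do not use this.

Call a rate $b>0$ \emph{sufficient} if there are integers $s,t\ge0$ and a real $d>0$ such that
\begin{equation}\label{eq:sufficient}
w_s(b)-\Delta_s\le d<\Delta_t
\qquad\text{and}\qquad
\frac{D_t}{\Delta_t}\le b\,\min\Bigl\{L,\log\frac{\Delta_t}{d}\Bigr\}.
\end{equation}
The complexity of the pair is
\[
H_\delta(P,\xi)=L\cdot\inf\{b:b\text{ is sufficient}\}.
\]
The two conditions have a direct reading. With about $bL$ tokens, $f_s$ can be estimated to within $w_s(b)$, which leaves a shortfall of at most $d$ from the threshold. A late acceptance then costs about $D_t/\Delta_t$ tokens. It supplies about $\log(\Delta_t/d)$ units of evidence, of which at most $L$ are useful.

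Every rate above a sufficient rate is sufficient, and $H_\delta\ge1$. Taking $s=t$ and $d=\delta\Delta_t$ shows that
\begin{equation}\label{eq:onecut}
w_t(b)\le\Delta_t\text{ for some }t\quad\Longrightarrow\quad b\text{ is sufficient}.
\end{equation}
In particular, $H_\delta(P,\xi)$ is finite exactly when $\mu(P)>\xi$. For the full problem, define
\[
h_q=\sum_{m=1}^Mc_mH_\delta(P_{q,m},\xi_m),
\qquad
T^*_\ell(\delta)=\min_{\mathcal S\subseteq\cG,\ |\mathcal S|=\ell}\ \sum_{q\in\mathcal S}h_q .
\]

\begin{theorem}[Coverage frontier at finite confidence]\label{thm:frontier}
There are universal constants $c,C>0$ with the following property. For every $\delta\le1/10$, every instance with $\mu(P_{q,m})\ne\xi_m$ for all $(q,m)$, and every $1\le\ell\le|\cG|$,
\[
c\,T^*_\ell(\delta)\le B^*_\ell(\delta)\le C\,T^*_\ell(\delta).
\]
\end{theorem}

The upper bound uses \alg{} with cutoffs chosen in advance. The converse shows that no adaptive schedule improves on this by more than a constant. It builds a bad law by tilting the early outcomes slightly and thinning the late acceptances more and more strongly. It then plants such laws at a random set of pairs, which avoids any loss in $Q$ or $M$.

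When the cutoffs must be learned, the overhead is governed by
\[
\Psi_\delta(B,\xi)=1+\log(eB)\min\Bigl\{1,\frac{\log(eB/\xi)}{L}\Bigr\},\qquad B\ge1.
\]

\begin{theorem}[Certification without knowledge of the law]\label{thm:universal}
Let $\delta\le1/10$, $\xi\in(0,1)$ and $\mu(P)>\xi$, and write $H=H_\delta(P,\xi)$. Then \alg{} certifies almost surely and uses $O\bigl(H\,\Psi_\delta(H,\xi)\bigr)$ tokens in expectation.
\end{theorem}

\begin{theorem}[The overhead is necessary]\label{thm:price}
There is a universal $c>0$ with the following property. Let $\delta\le1/10$, $\xi\le1/2$ and $B\ge1$ satisfy $\Psi_\delta(B,\xi)\ge1/c$. For every $\delta$-reliable test there is a law $P$ with $H_\delta(P,\xi)\le B$ under which the test certifies within $cB\,\Psi_\delta(B,\xi)$ tokens with probability less than $1/2$.
\end{theorem}

Where $\Psi_\delta<1/c$, Theorems~\ref{thm:frontier} and~\ref{thm:universal} already match up to a constant. Thus, for $\xi\le1/2$, the worst-case price of not knowing the law has order $\Psi_\delta$ throughout the range of $\delta$ and $H$.

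\begin{corollary}[Coverage without knowledge of the instance]\label{cor:coverage}
Let $\delta\le1/10$. Put $H_{q,m}=H_{\delta/Q}(P_{q,m},\xi_m)$ and $\tilde h_q=\sum_mc_mH_{q,m}\Psi_{\delta/Q}(H_{q,m},\xi_m)\in(0,\infty]$. There is a universal $C$ such that, at every budget $B$, \alg-\textsc{GAI} returns each arm $q$ with $\tilde h_q<\infty$ with probability at least
\[
1-\frac CB\sum_{i=1}^Q\min\{\tilde h_i,\tilde h_q\}.
\]
\end{corollary}

\section{Examples}

We evaluate the complexity on four families of laws.

\begin{proposition}[Evaluating the complexity]\label{prop:examples}
Let $\delta\le1/10$ and write $H=H_\delta(P,\xi)$.
\begin{enumerate}
\item[(a)] Let $\xi=1/2$, let $T$ be finite, and let $Y$ be independent of $T$ with mean $1/2+\Delta$, where $0<\Delta\le1/16$. Put $t(p)=\min\{t:P(T>t)\le p\}$ and $\varrho(p)=\E\sqrt{T\wedge t(p)}$. Then
\[
\tfrac1{16}\,\varrho(8\Delta)^2\le\Delta^2H/L\le16\,\varrho(\Delta/2)^2 .
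\]
\item[(b)] In (a), let $S_k=k^{-a}$ with $0<a<1/2$. Then $H=\Theta(L\Delta^{-1/a})$. A $\delta$-reliable test that caps all calls at one fixed value, and certifies with probability at least $1/2$, uses $\Omega(L\Delta^{-1-1/a})$ tokens in expectation. These constants depend on $a$.
\item[(c)] Let $\xi=1/2$ and $Y=1$, and let $T$ be uniform on $\{1,n\}$ with $n\ge2$. Then $H=\Theta(n+nL/\log n)$.
\item[(d)] For fixed $\delta$ and $P$ with $\mu(P)>0$, we have $H\to\inf_{t\ge1}D_t/f_t$ as $\xi\downarrow0$.
\end{enumerate}
\end{proposition}

\paragraph{Fixed and heavy-tailed lengths.}
For deterministic $T$, part (a) gives $H=\Theta(TL/\Delta^2)$, the form of the complexity in \citep{xue}. For random $T$, the fixed cost is replaced by a truncated version of $(\E\sqrt T)^2$, as the square-root allocations in \citep{kahale} suggest. This can stay bounded when $\E T=\infty$. Part (b) shows that the use of many different caps is essential.

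\paragraph{Dependence on the confidence level.}
In part (c), $H/L$ has order $n$ at $\delta=1/10$ and order $n/\log n$ as $\delta\downarrow0$. So no $\delta$-independent coefficient of $L$ describes the budget up to universal constants. The second cutoff is also essential here, since condition~\eqref{eq:onecut} alone requires $bL=\Omega(nL)$.

\paragraph{Las Vegas restarts.}
The limit in part (d) is the optimal expected time to one success in \citep{lsz}. In the same limit $\Psi_\delta(H,\xi)$ becomes $1+\log(eH)$, which is the order of the overhead of their universal strategy.

\section{Conclusion and Future Work}

For independent black-box calls with binary verdicts, we determined the budget that an instance-tuned reliable policy needs for each coverage level, up to universal constants and at every $\delta\le1/10$. For a single pair with $\xi\le1/2$, we also found the worst-case price of not knowing the law.

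We have not optimized the constants, which are large, and we charge only for tokens. It remains open to find the optimal overhead when the cheap arms must be located as well. Real-valued scores, informative partial outputs and calls that branch from a shared prefix are also outside our model.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The subroutines and proof of Proposition~\ref{prop:safe}}

\begin{lemma}[Accuracy of a trial]\label{lem:trial}
For every law and every $s\in\cT(b)$, with probability at least $0.95$, \textsc{Trial}$(s,b)$ satisfies
$|\hat f-f_s|\le\hat w\le2K^2w_s(b)$.
\end{lemma}

\begin{proof}
Assume $s\ge1$, and ignore the token limit until the last step. Write $p_{k,y}=P(T\ge k,Y_s=y)$. Let $\mathcal E$ be the event that, for all $k\le s$ and $y\in\{0,1\}$,
\[
\frac b{KD_s}\le n\le\frac{Kb}{D_s},\qquad \hat p_{k,y}\le Kp_{k,y},\qquad p_{k,y}\le K(\hat p_{k,y}+1/n).
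\]

\emph{Probability of $\mathcal E$.} Step (i) uses at most $b+s\le2b$ tokens, so Wald's identity gives $D_s\E n\le2b$. If $n<b/(KD_s)$, the first $\lfloor b/(KD_s)\rfloor$ calls of the underlying i.i.d.\ sequence cost at least $b$. By Markov's inequality, the bounds on $n$ fail with probability at most $3/K$.

Now fix $n$ and $y$. The events $\{T\ge k,Y_s=y\}$ decrease in $k$. Hence $\hat p_{k,y}/p_{k,y}$ is a nonnegative mean-one martingale over the indices with $p_{k,y}>0$. It exceeds $K$ with probability at most $1/K$; this is Daniels' inequality \citep{daniels}.

For the last condition, only indices with $p_{k,y}>K/n$ matter. Group them by the integer $j\ge0$ for which $np_{k,y}/K\in(2^j,2^{j+1}]$. By Chebyshev's inequality, the smallest event in group $j$ has empirical frequency at least half its probability, except with probability $4/(2^jK)$. In that case $\hat p_{k,y}\ge p_{k,y}/4$ throughout the group. Summing over $j$ and $y$ gives $\PP(\mathcal E^c)\le(3+2+16)/K$.

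\emph{Error.} Condition on steps (i)--(iii), with $\mathcal E$ holding. The sum defining $\E\hat f$ telescopes to $f_s$. Because the samples are nested, the covariance of the $k$th and $l$th averages in $\hat f$ is $\operatorname{Cov}(Z_k-Z_{k-1},Z_l-Z_{l-1})/N_{k\wedge l}$. Since $1/N_{k\wedge l}=\sum_{j\le k\wedge l}\omega_j(N)$,
\[
\operatorname{Var}\hat f=\sum_j\omega_j(N)\operatorname{Var}(Z_s-Z_{j-1})
\le\sum_j\omega_j(N)\,p_{j,1-v_j}
\le K\Bigl(\hat V+\frac1{nN_s}\Bigr)\le\frac{\hat w^2}K .
\]
Thus $|\hat f-f_s|>\hat w$ has conditional probability at most $1/K$.

\emph{Width.} The product defining $A_s$ is invariant under scaling of the profile. So there is a profile $N^*$ with $\sum_kN^*_kS_k=b/K$ and $\sum_k\omega_k(N^*)U_{k,s}\le2KA_s/b$. This also holds when $A_s=0$, because $A_s\ge U_{1,s}$. On $\mathcal E$, the profile $n+\lfloor N^*_k\rfloor\one\{\hat S_k>0\}$ satisfies~\eqref{eq:design}, since $\hat S_k>0$ implies $\hat S_k\ge1/n$. It is at least $N^*_k$ wherever $\hat U_k>0$. By~\eqref{eq:abel} and $\hat U_k\le KU_{k,s}$, we get $\hat V\le2K^2A_s/b$. Also $1/n\le KD_s/b$. Hence $\hat w\le2K^2w_s(b)$.

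\emph{Cost.} On $\mathcal E$, step (ii) uses $n\sum_k\hat S_k\le K^2b$ tokens. By~\eqref{eq:design}, step (iv) has conditional expected cost at most $nD_s+2Kb\le3Kb$. The limit $5K^2b$ is therefore exceeded with conditional probability at most $1/K$. The total failure probability is at most $23/K<0.05$.
\end{proof}

\begin{lemma}[Tournament]\label{lem:tournament}
A tournament among $J$ sources draws $O(J)$ scores. Fix $x\in\mathbb R$. If some source has $\PP(\mathrm{score}\ge x)\ge0.9$, then with probability at least $0.95$ the winner has $\PP(\mathrm{score}\ge x)\ge0.8$.
\end{lemma}

\begin{proof}
At most $4J2^{-r}$ sources play in phase $r$, and $\sum_r2^{-r}k_r<\infty$. This bounds the number of scores. Suppose that a source with $\PP(\mathrm{score}\ge x)\ge\theta_r$ meets one with $\PP(\mathrm{score}\ge x)<\theta_{r+1}$. By Hoeffding's inequality, the order statistic of the first is at least $x$ and that of the second is below $x$, except with probability $2e^{-2(r+4)}$. Follow one qualifying source in each phase. The failure probabilities sum to less than $0.05$, and $\theta_r\ge0.9-\pi^2/120>0.8$ for all $r$.
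\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Let $\mu(P)<\xi$ and consider \textsc{Round}$(b,\alpha)$. Given $\hat s$, Lemma~\ref{lem:trial} and Hoeffding's inequality give $\PP(z>f_{\hat s})\le\alpha/2$. Suppose that $z\le f_{\hat s}$. Then the first stage does not certify, and a call accepts late with probability at most $\mu(P)-f_{\hat s}<\hat d$. Therefore
\[
\PP(n_x\le n)\le\binom nx\hat d^{\,x}\le(en\hat d/x)^x .
\]
It follows that~\eqref{eq:block} holds for a given $x$ with probability at most $2^{-x}e^{-\Lambda}/4$. So a block passes with probability at most $e^{-\Lambda}/4$. Given $\hat t$, a majority of the final blocks pass with probability at most
\[
2^{\nu_2}(e^{-\Lambda}/4)^{\nu_2/2}=e^{-\Lambda\nu_2/2}\le\alpha/2 .
\]
The round thus errs with probability at most $\alpha$, and this remains true if the cutoffs are fixed in advance. The values of $\alpha$ sum to $\delta$.

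In \alg-\textsc{GAI}, fix one failing attribute for each bad arm. The arm is returned only if the test of that attribute errs, which has probability at most $\delta/Q$. A union bound gives reliability. The policy buys only affordable tokens.
\end{proof}

\subsection{The power of a round}

Let $[s]_x$ be the least element of $\cT(x)$ that is at least $s$, or the largest element if there is none.

\begin{lemma}[Changing the cutoff]\label{lem:cutoff}
For all integers $s,t\ge0$ and all $b,x>0$,
\begin{gather}
A_t\le2A_s+2D_t|f_t-f_s|,\label{eq:lipschitz}\\
D_{[s]_x}\le2D_s,\qquad f_s-f_{[s]_x}\le2D_s/x .\label{eq:round}
\end{gather}
Moreover, for a universal $C_1$, the cutoff $s'=[s]_b$ satisfies
\begin{equation}\label{eq:score}
f_{s'}-8K^2w_{s'}(b)\ge f_s-C_1w_s(b).
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:lipschitz}, assume $t\ge1$. Take a profile $N$ of length $s$ with $\sum_kN_kS_k=1$, or the empty profile if $s=0$, and extend it by zeros. Put $N'_k=N_k+1/D_t$, so that $\sum_{k\le t}N'_kS_k\le2$. Since $|U_{k,t}-U_{k,s}|\le P(Y_t\ne Y_s)=|f_t-f_s|$, identity~\eqref{eq:abel} gives
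\[
\sum_{k\le t}\omega_k(N')U_{k,t}
\le\sum_{k\le s}\omega_k(N')U_{k,s}+\frac{|f_t-f_s|}{N'_t}
\le\sum_{k\le s}\omega_k(N)U_{k,s}+D_t|f_t-f_s| .
\]
Taking the infimum over $N$ proves~\eqref{eq:lipschitz}.

The first part of~\eqref{eq:round} follows from $[s]_x\le2s$. For the second, we may assume $[s]_x<s$. If $x<1$, use $f_s\le1\le D_s$. Otherwise $[s]_x>x/2$, and Markov's inequality for $T\wedge s$ applies.

Finally put $w=w_s(b)$, $y=|f_{s'}-f_s|$ and $a=8K^2$. The bounds just proved give $w_{s'}(b)\le2w+2\sqrt{wy}$ and $f_{s'}-y\ge f_s-4w$. Since $2a\sqrt{wy}\le y+a^2w$, inequality~\eqref{eq:score} holds with $C_1=4+2a+a^2$.
\end{proof}

\begin{lemma}[First stage]\label{lem:first}
Let $s\ge0$ and $x\le f_s-C_1w_s(b)$. With probability at least $0.9$, the first stage of \textsc{Round}$(b,\alpha)$ gives $z\ge x$, and either certifies or has $f_{\hat s}<2\xi-x$. The same holds if the tournament is replaced by the choice $\hat s=[s]_b$.
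\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trial} and~\eqref{eq:score}, a trial at $[s]_b$ scores at least $x$ with probability at least $0.95$. By Lemma~\ref{lem:tournament}, except with probability $0.05$, a trial at $\hat s$ does so with probability at least $0.8$. A fresh trial then satisfies both
\[
\hat f-3\hat w\ge x\qquad\text{and}\qquad|\hat f-f_{\hat s}|\le\hat w
\]
with probability at least $0.75$. A majority of the $\nu_1$ trials do so, except with probability $e^{-\nu_1/8}<0.05$. This gives $z\ge x$. If $z<\xi$, some trial in that majority also has $\hat f-\hat w\le z<\xi$. For this trial $2\hat w<\xi-x$, and so $f_{\hat s}\le\hat f+\hat w<2\xi-x$.
\end{proof}

\begin{lemma}[Success of a round]\label{lem:power}
There is a universal $\Gamma$ such that, if $b_0$ is sufficient and $b\ge\Gamma b_0$, then \textsc{Round}$(b,\alpha)$ certifies with probability at least $0.8$ for every $\alpha\le\delta$. The same holds if the tournaments are replaced by suitable fixed cutoffs that do not depend on $\alpha$.
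\end{lemma}

\begin{proof}
Let $(s,t,d)$ satisfy~\eqref{eq:sufficient} at rate $b_0$. For every cutoff $k$ we have $w_k(b)\le w_k(b_0)/\sqrt\Gamma$. We take $\Gamma$ large enough for each of three cases.

\emph{Case 1: $\Delta_s\ge w_s(b_0)/2$.} Lemma~\ref{lem:first} applies with $x=\xi$, so the first stage certifies with probability at least $0.9$.

Outside Case 1, the first condition in~\eqref{eq:sufficient} gives
\begin{equation}\label{eq:small}
w_s(b_0)<2d,\qquad|\Delta_s|\le d,\qquad d\ge\min\{\xi,1/(2b_0)\}.
\end{equation}
The last bound uses $\Delta_0=-\xi$ if $s=0$, and $w_s(b_0)\ge1/b_0$ otherwise. Put $\kappa=(160e)^2$.

\emph{Case 2: \eqref{eq:small} holds and $\Delta_t\le\kappa d$.} Here $D_t/b_0\le\Delta_t\log\kappa$, $|f_t-f_s|\le2\Delta_t$ and $A_s/b_0\le4\Delta_t^2$. By~\eqref{eq:lipschitz}, $w_t(b_0)=O(\Delta_t)$. Lemma~\ref{lem:first} now applies with cutoff $t$ and $x=\xi$.

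\emph{Case 3: \eqref{eq:small} holds and $\Delta_t>\kappa d$.} Apply Lemma~\ref{lem:first} with cutoff $s$ and $x=\xi-2d$. With probability at least $0.9$, either the first stage certifies, or
\[
\hat d\le2d\qquad\text{and}\qquad f_{\hat s}<\xi+2d .
\]
Condition on an outcome of the second kind. Put $\lambda=\min\{L,\log(\Delta_t/d)\}$ and $t'=[t]_{b\Lambda}$. By~\eqref{eq:small} and $bL\ge1$, we have $\lambda\le\Lambda$. Since $D_t\le b_0\lambda\Delta_t$, inequality~\eqref{eq:round} gives $f_t-f_{t'}\le\Delta_t/4$. A call capped at $t'$ therefore accepts late with a probability $a$ that satisfies
\[
a\ge f_{t'}-f_{\hat s}\ge\tfrac34\Delta_t-2d\ge\Delta_t/2,
\qquad D_{t'}/a\le4b_0\lambda .
\]
Let $k=\lceil2(\Lambda+2)/\lambda\rceil$, and consider a block with no token limit. Then $\E n_k=k/a$. By Wald's identity, the first $n_k$ calls cost $kD_{t'}/a$ tokens in expectation. With probability at least $0.9$, neither quantity exceeds twenty times its mean. In that event the cost is at most
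\[
80kb_0\lambda\le80b_0(2\Lambda+4+\lambda)\le560\,b_0\Lambda\le b\Lambda,
\]
and
\[
2e\,n_k\hat d/k\le160e\,d/\Delta_t\le(d/\Delta_t)^{1/2}\le e^{-\lambda/2}.
\]
So~\eqref{eq:block} holds within the token limit, and a block at $t'$ passes with probability at least $0.9$. By Lemma~\ref{lem:tournament}, except with probability $0.05$, a block at $\hat t$ passes with probability at least $0.8$. A majority of the $\nu_2\ge25$ blocks then pass, except with probability $0.05$.

For fixed cutoffs, take $\hat s=[s]_b$ in Cases 1 and 3, take $\hat s=[t]_b$ in Case 2, and take $\hat t=[t]_{b\Lambda}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

\paragraph{Upper bound.}
Consider a pair of finite complexity $H$. The rate $2H/L$ is sufficient; put $b=2\Gamma H/L$. For $i=1,2,\ldots$, run \textsc{Round}$(b,2^{-i}\delta)$ with the fixed cutoffs of Lemma~\ref{lem:power}, until a round certifies. This test is $\delta$-reliable by the proof of Proposition~\ref{prop:safe}. Its $i$th round uses $O(b\nu_1+b\Lambda\nu_2)=O(b(L+i))$ tokens and is reached with probability at most $0.2^{i-1}$. Its expected number of tokens is therefore $O(H)$.

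Fix a set $\mathcal S$ attaining $T^*_\ell(\delta)$, and run these tests on all its pairs. Return $\mathcal S$ if all of them certify within the budget, and return $\varnothing$ otherwise. On any instance where $\mathcal S$ contains a bad arm, returning $\mathcal S$ requires one fixed test to err. So the policy is $\delta$-reliable. On the given instance, Markov's inequality shows that a budget $O(T^*_\ell(\delta))$ suffices with probability at least $1/2$.

\paragraph{Lower bound.}
The main step constructs a bad law that is hard to detect with a given mixture of caps.

\begin{lemma}[An alternative law]\label{lem:alternative}
Suppose that $b$ is not sufficient for $(P,\xi)$. Let $n_1,\ldots,n_{\bar t}\ge0$ and $\beta>0$ satisfy $\sum_tn_tD_t\le\beta$. Then there are laws $\widetilde P$ and $R$, and a $[0,1]$-valued function $r$ on observations, with the following properties:
\begin{enumerate}
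\item[(i)] $\mu(R)<\xi$, $\frac12\le d\widetilde P/dP\le\frac32$, $r(\mathrm{running})=1$, and $R^t(o)\ge r(o)\widetilde P^t(o)$ for all $t$ and $o$;
\item[(ii)] $\sum_tn_t\KL(P^t\|\widetilde P^t)\le16\beta/b$;
\item[(iii)] $\sum_tn_t\,\E_P\min\{L,\log(1/r(O_t))\}\le160\beta/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $s\in\{0,\ldots,\bar t\}$ to maximize $f_s-32D_s/b$. Put $w=w_s(b)$ and $\eta=w-\Delta_s$, so that $f_s-w=\xi-\eta$. By~\eqref{eq:onecut}, $\eta>0$.

\emph{Step 1: tilting the early outcomes.} If $w\le32D_s/b$, set $\widetilde P=P$ and $u=f_s-w$. We call this the untilted case.

Otherwise $s\ge1$ and $A_s\ge bw^2/4$. In this tilted case set $u=f_s$. Put $N_k=\sum_{t\ge k}n_t$ and $N'_k=N_k+\beta/D_s$, so that $\sum_{k\le s}N'_kS_k\le2\beta$. Let $F_k=\E_P[Y_s\mid O_k]$. This is a martingale with $F_s=Y_s$. Let $V_k=\E(F_k-F_{k-1})^2$. For $k\le s$ with $S_k>0$,
\[
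\E(Y_s-F_{k-1})^2=\frac{P(T\ge k,Y_s=0)\,P(T\ge k,Y_s=1)}{S_k}\ge\frac{U_{k,s}}2 ,
\]
and both ends vanish if $S_k=0$. By~\eqref{eq:abel} and the definition of $A_s$,
\[
\sigma^2:=\sum_{k\le s}\frac{V_k}{N'_k}
=\sum_{k\le s}\omega_k(N')\,\E(Y_s-F_{k-1})^2\ge\frac{A_s}{4\beta}\ge\frac{bw^2}{16\beta}.
\]
Define
\[
g=\frac w{\sigma^2}\sum_{k\le s}\frac{F_k-F_{k-1}}{N'_k}
=\frac w{\sigma^2}\sum_{k\le s}\omega_k(N')(Y_s-F_{k-1}).
\]
The first expression gives $\E g=0$ and $\E[gY_s]=w$. The second gives
\[
|g|\le\frac{w}{\sigma^2N'_s}\le\frac{16D_s}{bw}<\frac12 .
\]
Thus $\widetilde P=(1-g)P$ is a law with $\E_{\widetilde P}Y_s=f_s-w$. Put $g_t=\E[g\mid O_t]$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
\sum_tn_t\KL(P^t\|\widetilde P^t)\le\sum_tn_t\E g_t^2
=\frac{w^2}{\sigma^4}\sum_{k\le s}\frac{N_kV_k}{(N'_k)^2}\le\frac{w^2}{\sigma^2}\le\frac{16\beta}b .
\]
This proves (ii). In both cases $u\ge f_s-32D_s/b$. The choice of $s$ therefore gives
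\begin{equation}\label{eq:u}
u\ge0,\qquad u\ge\xi-\eta,\qquad(f_t-u)_+\le32D_t/b\quad\text{for }t\le\bar t .
\end{equation}

\emph{Step 2: thinning the late acceptances.} Let
\[
\rho(v)=\bigl(1+2(v-u)_+/\eta\bigr)^{-2},\qquad\text{so that}\qquad\int_u^\infty\rho=\eta/2 .
\]
For $k\le\bar t$, let $r_k$ be the average of $\rho$ over $[f_{k-1},f_k]$, with $r_k=1$ if the interval is a point. For $k>\bar t$, let $r_k=0$. To sample from $R$, draw from $\widetilde P$ and change the outcome $(k,1)$ to $(k,0)$ with probability $1-r_k$. Set $r(k,1)=r_k$, and set $r=1$ on all other observations. Then $R^t\ge r\widetilde P^t$.

In the untilted case, $\mu(R)\le u+\eta/2=\xi-\eta/2$. In the tilted case, acceptances up to time $s$ contribute at most $f_s-w$, and later ones contribute at most $\frac32\cdot\frac\eta2$. Hence $\mu(R)\le\xi-\eta/4$. This proves (i).

\emph{Step 3: the evidence created by thinning.} Fix $t\le\bar t$. Put $x=(f_t-u)_+$ and $J_t=\E_P\min\{L,\log(1/r(O_t))\}$. Jensen's inequality gives
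\[
J_t\le\int_0^{f_t}\log(1/\rho)\le2x\log(1+2x/\eta).
\]
Also $\min\{L,\log(1/r)\}\le2L(1-r)$ for $r\in[0,1]$, so $J_t\le2L\int_0^{f_t}(1-\rho)\le2Lx$.

If $x\le4\eta$, then $J_t\le2x\log9\le160D_t/b$ by~\eqref{eq:u}. If $x>4\eta$, then~\eqref{eq:u} gives $\Delta_t\ge x-\eta>3x/4>3\eta$. Hence $1+2x/\eta\le3\Delta_t/\eta\le(\Delta_t/\eta)^2$, and
\[
J_t\le\tfrac{16}3\,\Delta_t\min\{L,\log(\Delta_t/\eta)\}<\tfrac{16}3\,D_t/b .
\]
The last inequality holds because $(s,t,\eta)$ satisfies the first condition in~\eqref{eq:sufficient}, and so must violate the second. Summing with weights $n_t$ proves (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier}]
Take a $\delta$-reliable policy with budget $B>0$ that returns at least $\ell$ arms, all good, with probability at least $1/2$. Write $T^*=T^*_\ell(\delta)$. The policy buys at most $\bar t=\lceil B/\min_mc_m\rceil$ tokens.

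\emph{Reduction to caps.} Draw all calls and the random seed in advance. For call $i$ of a pair $p=(q,m)$, let $\tau_{p,i}\le\bar t$ be the number of tokens it would receive if it were replaced by a call that never halts. This number is a function of the seed and the other calls, so it is independent of the call itself. The actual and modified executions agree until the actual call halts. The policy's final observation of this call is therefore exactly $O_{\tau_{p,i}}$.

Put $n_{p,t}=\sum_i\PP(\tau_{p,i}=t)$ for $1\le t\le\bar t$. For every bounded $\phi$, independence gives
\begin{equation}\label{eq:caps}
\E\sum_{i:\,\tau_{p,i}\ge1}\phi\bigl(\tau_{p,i},O^{(i)}_{\tau_{p,i}}\bigr)=\sum_tn_{p,t}\,\E_{P_p}\phi(t,O_t).
\end{equation}
In particular, pair $p$ receives $\sum_tn_{p,t}D_t$ tokens in expectation. Let $\beta_p$ be this number plus $B/(QMc_m)$. Then $\sum_pc_m\beta_p\le2B$.

For each pair $p$ of a good arm, write $H_p=H_\delta(P_p,\xi_m)<\infty$. The rate $b_p=H_p/(2L)$ is not sufficient. Lemma~\ref{lem:alternative} supplies $\widetilde P_p$, $R_p$ and $r_p$.

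\emph{Random planting.} Let $h_{(\ell)}$ be the $\ell$th smallest value of $h_q$ on $\cG$. Independently of the execution, form a set $I$ by including each pair $p=(q,m)$ with $q\in\cG$ independently with probability
\[
\pi_p=\frac{c_mH_p}{h_q}\cdot\frac{\min\{h_q,h_{(\ell)}\}}{T^*}\le\min\Bigl\{1,\frac{c_mH_p}{T^*}\Bigr\}.
\]
These probabilities sum to at least one over the pairs of any $\ell$ good arms. Let $\mathcal A_I$ be the event that some returned arm has a pair in $I$. Under the true instance,
\begin{equation}\label{eq:hit}
\PP(\mathcal A_I)\ge\tfrac12(1-e^{-1})>0.31 .
\end{equation}

\emph{Change of measure.} For fixed $I$, let $G_I$ be the log-likelihood ratio of the transcript between the true instance and the instance with $\widetilde P_p$ at every $p\in I$. The factors due to the policy cancel. Thus $G_I$ is the sum of $\log(P_p^\tau/\widetilde P_p^\tau)(O_\tau)$ over the calls of pairs in $I$, and $\E[e^{-G_I}\mid I]=1$. Let $J_I$ be the sum of $\min\{L,\log(1/r_p(O_\tau))\}$ over the same calls. Put
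\[
W=(G_I+e^{-G_I}-1)+J_I ,
\]
which is a sum of two nonnegative terms. By~\eqref{eq:caps} and Lemma~\ref{lem:alternative},
\[
\E W\le176\sum_p\frac{\pi_p\beta_p}{b_p}\le\frac{704\,LB}{T^*}.
\]
We have $L/8>1/4$, and $x+e^{-x}-1\ge x/10$ for $x\ge1/4$. So $W<L/80$ implies $G_I<L/8$ and $J_I<L/8$. In that event no term of $J_I$ is truncated at $L$. By Lemma~\ref{lem:alternative}(i), the likelihood ratio between the true instance and the instance with $R_p$ at every $p\in I$ is then at most $e^{G_I+J_I}\le e^{L/4}$.

On the latter instance, $\mathcal A_I$ is an error and has probability at most $\delta$. Averaging over $I$ and applying Markov's inequality to $W$ gives
\[
\PP(\mathcal A_I)\le\delta^{3/4}+\frac{80\,\E W}L\le0.18+\frac{56320\,B}{T^*}.
\]
Together with~\eqref{eq:hit}, this yields $B\ge2\cdot10^{-6}\,T^*$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:universal} and Corollary~\ref{cor:coverage}}

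\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Write $\Psi(B)=\Psi_\delta(B,\xi)=1+\Lambda(B)\log(eB)/L$. In round $j$ we have $bL=2^j$, and both grids have $O(j)$ elements. By Lemma~\ref{lem:tournament}, the round uses
\[
O\bigl(b(j+\nu_1)+b\Lambda(j+\nu_2)\bigr)=O(bL+b\Lambda j)=O\bigl(2^j\Psi(2^j)\bigr)
\]
tokens. Let $j_0$ be the least $j$ with $2^j\ge2\Gamma H$. By Lemma~\ref{lem:power}, round $j_0+i$ is reached with probability at most $0.2^i$. The function $\Psi$ is nondecreasing, and $\Psi(xB)\le(1+\log x)^2\Psi(B)$ for $x\ge1$. The expected number of tokens is therefore at most
\[
O\bigl(2^{j_0}\Psi(2^{j_0})\bigr)\Bigl(1+\sum_{i\ge0}0.4^i(1+i)^2\Bigr)=O\bigl(H\Psi(H)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Draw all calls in advance. Let $X_i\le\infty$ be the amount that arm $i$ would spend until certification if it ran alone. Theorem~\ref{thm:universal} gives $\E X_i\le C\tilde h_i$. While $q$ is uncertified, the scheduling rule never selects a token that takes any arm's spending above $X_q$. Hence $q$ is returned whenever $\sum_i\min\{X_i,X_q\}\le B$. This sum has expectation at most $C\sum_i\min\{\tilde h_i,\tilde h_q\}$, and Markov's inequality completes the proof.
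\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
Write $\Lambda=\Lambda(B)$ and $b=B/L$. Since $\Psi(B)\le1+\log(eB)$, taking $c$ small makes $B$ larger than any prescribed constant. It also ensures $\Psi(B)\ge2$, that is, $L\le\Lambda\log(eB)$.

Let $\beta$ be the largest power of two not exceeding $b\Lambda/4$. Then $\beta\ge B/(8\log(eB))$. Put $J=\lfloor\frac18\log_2B\rfloor$, and for $1\le j\le J$ put
\[
a_j=2^{-j}\ge B^{-1/8},\qquad t_j=\beta a_j .
\]
For large $B$, each $t_j$ is an even integer. Under $P_0$, a call accepts at time $1$ with probability $\xi$ and otherwise never halts. Obtain $P_j$ by moving mass $a_j\le1-\xi$ from $(\infty,0)$ to $(t_j,1)$.

\emph{Each $P_j$ has complexity at most $B$.} Take $t=t_j$, so that $\Delta_t=a_j$ and $D_t/\Delta_t\le\beta\le b\Lambda/4$. By~\eqref{eq:sufficient}, it is enough to find $s$ for which $d=w_s(b)-\Delta_s$ is positive and satisfies
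\begin{equation}\label{eq:ratio}
a_j/d\ge(eB/\xi)^{1/4}.
\end{equation}
If $\xi\le1/B$, take $s=0$. Then $d=\xi$ and $a_j/d\ge B^{5/8}\xi^{-1/4}$, which gives~\eqref{eq:ratio}.

If $\xi>1/B$, then $L\le2\log^2(eB)$. Take $s=1$, for which $A_1=\xi$, $D_1=1$ and $\Delta_1=0$. Then
\[
d=\sqrt{\xi L/B}+L/B\le2L\sqrt{\xi/B},\qquad a_j/d\ge\frac{B^{3/8}\xi^{-1/2}}{2L}.
\]
This gives~\eqref{eq:ratio} for large $B$.

\emph{No test is fast on every $P_j$.} Stop the test after at most $B'=\beta J/16$ tokens. Under $P_0$ it certifies with probability at most $\delta$. Indeed, this holds when the acceptance probability of $P_0$ is lowered to any $\xi'<\xi$, and the certification probability of the stopped test is continuous in $\xi'$.

Let $X_k$ be the number of calls that receive a $k$th token under $P_0$. It is nonincreasing in $k$, and the intervals $(t_j/2,t_j]$ are disjoint. Therefore
\[
\sum_{j\le J}\frac{t_j}2X_{t_j}\le\sum_kX_k\le B' .
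\]
Couple $P_j$ to $P_0$ by marking each nonhalting call independently with probability $a_j/(1-\xi)\le2a_j$, and letting marked calls accept at time $t_j$. The two executions agree unless a marked call receives its $t_j$th token under $P_0$. This has probability at most $2a_j\E X_{t_j}=2t_j\E X_{t_j}/\beta$. These bounds sum to at most $4B'/\beta=J/4$, so one of them is at most $1/4$. For that $j$, the test certifies within $B'$ tokens with probability at most $\delta+1/4<1/2$. Finally,
\[
B'=\Omega\bigl(B\Lambda\log(eB)/L\bigr)=\Omega\bigl(B\Psi(B)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
(a) Let $t=t(\Delta/2)$ and $\varrho=\varrho(\Delta/2)$, so that $\Delta_t\ge\Delta/2$. The profile $N_k=k^{-1/2}$ has $\sum_{k\le t}N_kS_k\le2\varrho$ and $\sum_{k\le t}\omega_k(N)S_k=\varrho$. Since $U_{k,t}\le S_k/2$, we get $A_t\le\varrho^2$. Also $S_t>\Delta/2$, so $\sqrt t\le2\varrho/\Delta$ and $D_t\le\varrho\sqrt t\le2\varrho^2/\Delta$. At $b=16\varrho^2/\Delta^2$ this gives $w_t(b)\le\Delta/4+\Delta/8\le\Delta_t$. The upper bound follows from~\eqref{eq:onecut}.

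Conversely, let $(s,t,d)$ satisfy~\eqref{eq:sufficient} at some rate $b$. Then $d<\Delta$, so $w_s(b)\le2\Delta$ and $\Delta_s>-\Delta$. The latter gives $P(T>s)<4\Delta$, and hence $s\ge t(8\Delta)$. For $k\le t(8\Delta)$ we have $S_k>8\Delta$, and independence gives $U_{k,s}\ge S_k/4$. Put $T'=T\wedge t(8\Delta)$. For every profile, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_kN_kS_k\Bigr)\Bigl(\sum_k\omega_k(N)U_{k,s}\Bigr)\ge\tfrac14\,\E[T'N_{T'}]\,\E[1/N_{T'}]\ge\tfrac14\,\varrho(8\Delta)^2 .
\]
Therefore $b\ge A_s/(4\Delta^2)\ge\varrho(8\Delta)^2/(16\Delta^2)$.

(b) For $p\le1/2$ we have $t(p)=\Theta(p^{-1/a})$ and $\varrho(p)=\Theta(t(p)^{1/2-a})$. Part (a) gives the order of $H$. Now consider a test with common cap $t$. We must have $f_t\ge1/2$, since otherwise changing all verdicts after time $t$ to rejections gives a bad law that the test cannot distinguish from $P$. Hence $P(T>t)\le2\Delta$ and $D_t\ge t^{1-a}=\Omega(\Delta^{1-1/a})$.

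Changing the mean of $Y$ to $1/2-\Delta$ costs $O(\Delta^2)$ relative entropy per call. It lowers the certification probability from at least $1/2$ to at most $\delta$. The chain rule and data processing, as in \citep[Lemma~1]{kaufmann}, show that the expected number of calls is $\Omega(L/\Delta^2)$. By Wald's identity, the expected number of tokens is $D_t$ times this number.

(c) Any triple satisfying~\eqref{eq:sufficient} has $t\ge n$, $\Delta_t=1/2$, $D_t=(n+1)/2$ and $s\ge1$. If $s\ge n$, then $D_s/b\le w_s(b)<1$, so $b>n/2$. If $s<n$, then $d\ge1/b$, so $n\le b\min\{L,\log b\}$. In either case $b=\Omega(n/\min\{L,\log n\})$. Conversely, take $s=1$, $t=n$ and $d=w_1(b)\le2/\sqrt b$. These satisfy~\eqref{eq:sufficient} when $b$ is a large constant times $n/\min\{L,\log n\}$.

(d) Every sufficient rate has $bL\ge D_t/\Delta_t\ge D_t/f_t$ for some $t\ge1$. Conversely, fix $t$ with $f_t>0$, and take $s=0$ and $d=\xi$. For small $\xi$ we have $\log(\Delta_t/\xi)\ge L$, so $H\le D_t/(f_t-\xi)$. Let $\xi\downarrow0$ and then take the infimum over $t$.
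\end{proof}

\end{document}
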